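# Minimum-Cost Network Flow with Corrupted Dual Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yao and Yin (2026) solve minimum-cost flow from a predicted dual $\hat p$ in $O(n^3\log\|\hat p-p^*\|_\infty)$ time. One badly predicted node cancels the benefit of such a bound, whichever solver is used. We show that the worst entries of the prediction can be left out of the error, even though their locations are unknown.

Let $\eta_\kappa$ be the error that remains after the $\kappa$ worst entries are discarded, and let $U$ bound the capacities and supplies. We compute an exact optimum in $\tilde O(m\log U\log\eta_\kappa)$ expected time, independently of the magnitude of the costs. Here $\kappa=m^{1/4}$ in every network and $\kappa=\sqrt m$ in networks of bounded degree. In networks of bounded degree, a constant fraction of the entries may be arbitrary if their locations are random. The method is a deterministic reduction that works with any exact solver, including $\varepsilon$-relaxation.

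## 1 Introduction

Minimum-cost flow underlies many tasks in transportation, routing and assignment, and these tasks often produce long sequences of similar instances. An *algorithm with predictions* exploits this similarity by starting from a learned guess of the solution. Its running time is then bounded in terms of the error of the guess.

Chen, Yao and Yin (2026) developed this approach for the $\varepsilon$-relaxation method. Consider a network with $n$ nodes, $m$ edges and costs of magnitude at most $C$. Their main theorem gives running time
$$O\big(\min\{n^3\log\|\hat p-p^*\|_\infty,\ n^3\log(nC)\}\big),$$
where $\hat p$ is the prediction and $p^*$ is an optimal dual. For 0/1 flows, $mn$ replaces $n^3$.

The factor $n^3$ is no longer the obstacle. Wice (2026) solves minimum-cost flow in $m\log^{O(1)}(nUC)$ expected time without predictions, and classical edge fixing replaces $C$ in this bound by $\|\hat p-p^*\|_\infty$. We take that combination as the benchmark.

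The benchmark is still governed by the single worst node. A predictor that is accurate on almost the whole network, but fails at a few places, receives no credit. This leads to the question: *Can a dual prediction speed up minimum-cost flow when all of its entries are noisy and many of them are arbitrarily wrong?*

We answer this question affirmatively.

### 1.1 Our contributions

**Main result.** Define the *trimmed error*
$$\eta_\kappa=\min_{p^*\text{ optimal}}\ \min_{|S|\le\kappa}\ \max_{i\notin S}|\hat p_i-p^*_i|.$$
Thus $\eta_0$ is the error used by Chen, Yao and Yin, and $\eta_1$ can be zero while $\eta_0$ is of order $C$.

Theorem 1 reduces minimum-cost flow to $O(\log(nU))$ instances with costs $O(\eta_\kappa+1)$ and polynomial capacities. The extra work per instance is near-linear, plus a term that depends only on the number and clustering of the wrong entries. The table lists the consequences. In running times, $\log x$ means $\log_2(2+x)$, and $\tilde O$ hides powers of $\log n$ only.

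| Result | Time | Entries that may be arbitrary |
|---|---|---|
| Chen, Yao and Yin | $O(n^3\log\eta_0)$ | none |
| Wice with edge fixing and scaling | $\tilde O(m\log U\log\eta_0)$ | none |
| Corollary 1(a), any network | $\tilde O(m\log U\log\eta_\kappa)$ | $\kappa=m^{1/4}$ |
| Corollary 1(a), bounded degree | $\tilde O(m\log U\log\eta_\kappa)$ | $\kappa=\sqrt m$ |
| Corollary 1(b), $\varepsilon$-relaxation, $U=n^{O(1)}$ | $O(n^3\log\eta_\kappa)$ | $\kappa=n^{3/4-\epsilon}$ |
| Corollary 2, bounded degree | $\tilde O(m\log U\log\eta)$ | a random constant fraction |

In the last row, $\eta$ bounds the error on the remaining entries.

For example, take a bounded-degree network with unit capacities and $C=2^n$. Suppose that $\sqrt n$ entries have errors of order $C$ and the others have polynomially bounded errors. The first two bounds, and the strongly polynomial bound of Orlin (1993), are then at least quadratic. Ours is $\tilde O(n)$.

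**Technique.** We allow every node a limited surplus, which amounts to an $\ell_1$ penalty on the distance from $\hat p$. We prove that the penalized dual is far from $p^*$ only on connected sets that contain a substantial fraction of outliers. Large price changes can therefore be made by local shortest-path searches. The base solver is only ever asked to make small ones.

**Scope.** We count arithmetic operations at unit cost. When $C$ is polynomial in $n$, any gain over Wice's algorithm is necessarily polylogarithmic, and Remark 2 describes one such gain. Our near-linear bounds contain a factor $\log U$, which the bound of Chen, Yao and Yin does not. Theorem 2 gives a second reduction whose number of calls does not depend on $U$. We report no experiments.

### 1.2 Related work

**Minimum-cost flow algorithms.** Capacity scaling is due to Edmonds and Karp (1972), and fixing edges of large reduced cost goes back to Tardos (1985). Orlin (1993) gives an $O(m\log n\,(m+n\log n))$ algorithm. Almost-linear time was reached by L. Chen et al. (2022), and deterministically by van den Brand et al. (2023). These two results, like that of Wice, depend on the bit length of the costs. See Ahuja, Magnanti and Orlin (1993) for the standard facts that we use.

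**Algorithms with predictions.** Dinitz et al. (2021) introduced learned duals for matching, with an $\ell_1$ error bound. Sakaue and Oki (2022, 2023) obtained $\ell_\infty$ bounds and proposed measuring the distance to the set of optima. J. Chen et al. (2022) proved $\ell_0$ bounds for matching and 0/1 flow. Theirs is the closest earlier treatment of arbitrary entries, but it charges for every entry that is not exactly right. We know of no earlier warm start for minimum-cost flow that tolerates dense noise and sparse corruption together.

**Error correction.** Removing sparse errors with an $\ell_1$ objective is a classical idea (Candès and Tao 2005). Yin et al. (2017) apply it to corrupted flow measurements, and Jung (2019) relates network Lasso to flows. Giving every node a small sink capacity comes from local flow algorithms (Orecchia and Zhu 2014). Our cluster parameter, and its analysis under random corruption, is the $\alpha$-percolation of Fawzi, Grospellier and Leverrier (2018). The charging in Theorem 2 follows Bar-Yehuda and Even (1981).

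## 2 Preliminaries

### 2.1 Linear minimum-cost network flow

**Problem formulation.** Let $G=(V,E)$ be a connected directed graph with no loops and at most one edge per ordered pair. Connectivity and adjacency always ignore directions. Let $D$ be the largest number of neighbors of a node.

Edge $(i,j)$ has cost $a_{ij}$ and capacity $c_{ij}$, and node $i$ has supply $s_i$. For $0\le x\le c$, the *surplus* of $i$ is
$$g_i=s_i+\sum_{(j,i)\in E}x_{ji}-\sum_{(i,j)\in E}x_{ij}.$$
We write $g(X)=\sum_{i\in X}g_i$. The task is to minimize $a^\top x$ subject to $g=0$. Nonzero lower bounds can be removed by translating $x$, which increases $U$ by a factor $O(n)$.

**Assumption 1.** The instance is feasible and has integer data with $|a_{ij}|\le C$ and $c_{ij},|s_i|\le U$, where $U\ge1$. The prediction is an integer vector. Arithmetic on integers of $O(\log(nUC+\|\hat p\|_\infty))$ bits takes unit time.

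Rounding a real prediction changes each error by at most $1/2$.

**Duality.** Given prices $p$, the *reduced cost* of $(i,j)$ is $p_i-p_j-a_{ij}$. We call $(x,p)$ a *CS pair* if it satisfies complementary slackness: edges of positive reduced cost are at their upper bounds, and edges of negative reduced cost are at their lower bounds. A CS pair may have nonzero surpluses, and it remains a CS pair when a constant is added to $p$.

A CS pair with $g=0$ is optimal. Every optimal flow forms a CS pair with every optimal dual.

An edge below its upper bound gives a forward *residual arc*, and an edge above its lower bound gives a backward one. An arc is *tight* if its edge has reduced cost zero. We use the following standard monotonicity property throughout.

**Lemma 1.** *Let $(x,p)$ and $(x',p')$ be CS pairs of one instance, with surpluses $g$ and $g'$. Let $X$ be a union of connected components of the subgraph induced by $\{i:p_i>p'_i\}$. Then $g(X)\le g'(X)$.*

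*Proof.* Every neighbor $j\notin X$ of $X$ has $p_j\le p'_j$. An edge leaving $X$ therefore has strictly larger reduced cost under $p$ than under $p'$. Either the former is positive or the latter is negative, so $x\ge x'$ on this edge. Symmetrically, $x\le x'$ on every edge entering $X$. Summing over these edges gives the claim. ∎

### 2.2 The base solver

Fix an integer $\eta\ge0$. We call an instance *small* if it has:

- $O(n)$ nodes and $O(m)$ edges, of which $O(n)$ may be parallel to others;
- integer capacities and supplies of magnitude $n^{O(1)}$;
- integer costs of magnitude $O(\eta+1)$, and an optimal dual of magnitude $O(\eta+1)$.

Let $T(\eta)$ bound the time, or expected time, in which the *base solver* finds an integral optimal flow and dual of a small instance. All our calls go through the following form of edge fixing.

**Lemma 2.** *Consider an integer instance with $O(n)$ nodes and $O(m)$ edges. Suppose we are given integers $K,\rho$, an integer vector $f$ within the capacity bounds, and integer prices $q$. Suppose also that some optimal pair $(f^*,q^*)$ satisfies*
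$$\|f^*-f\|_\infty<K,\qquad \|q^*-q\|_\infty\le\rho.$$
*Then an integral optimal pair can be found in $O(m)$ time plus one solver call. The instance in that call has costs of magnitude at most $2\rho+2$, capacities and supplies of magnitude $O(mK)$, and an optimal dual of magnitude at most $\rho$.*

*Proof.* Subtract $q_i-q_j$ from each cost $a_{ij}$, so that we may assume $q=0$. Make three changes.

1. Fix each edge with $|a_{ij}|>2\rho+2$ at the bound prescribed by the zero prices. Delete it and adjust the supplies.
2. Narrow the bounds of every other edge to lie within $K$ of $f$.
3. Add a node $z$ of supply zero, with edges of capacity 1 and cost $\rho+1$ to and from every node.

All price vectors of magnitude at most $\rho+1$ prescribe the same bounds on the deleted edges. Hence $(f^*,q^*)$, extended by zeros, is optimal for the new instance. After the lower bounds are translated to zero, the capacities are at most $2K$. Feasibility then bounds the supplies by $O(mK)$.

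Let $(f',q')$ be the solver's answer, shifted so that $q'_z=0$. Since $(f',q^*)$ is a CS pair, $f'$ vanishes on the edges at $z$. Since $(f^*,q')$ is a CS pair, $\|q'\|_\infty\le\rho+1$. So the deleted edges satisfy CS with $q'$.

Consider a remaining edge with nonzero reduced cost under $q'$. Both $f'$ and $f^*$ lie at the prescribed bound. This is an original bound, because $\|f^*-f\|_\infty<K$. Thus $(f',q')$ is optimal for the original instance. ∎

**Fact 1.** *We may take either (a) $T(\eta)=\tilde O(m\log\eta)$ in expectation, or (b) $T(\eta)=O(n^3\log\eta)$ deterministically.*

*Proof.* (a) Theorem 2.1 of Wice (2026) returns an integral optimal flow and integral optimal prices in $O((n+m)\log^{O(1)}(n+W))$ expected time. It applies to multigraphs with integer data of magnitude at most $W$.

Introduce the costs one bit at a time. Twice the previous optimal dual is optimal for costs within 1 of the current costs. By the sensitivity theorem for totally unimodular linear programs (Cook et al. 1986), it is within $O(m)$ of a current optimal dual. Each bit therefore needs one application of Lemma 2, with $W=n^{O(1)}$.

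(b) Subdivide the parallel edges and apply Theorem 2 of Chen, Yao and Yin (2026) with the zero prediction. Bellman–Ford then gives an integral optimal dual in $O(nm)$ time. ∎

## 3 Dual Predictions with Outliers

The algorithm takes two integer parameters: a tolerance $\eta\ge0$ and a scaling base $B$ with $2\le B\le n$. It is correct for every choice of them.

**Notations.** Replace $a_{ij}$ by $a_{ij}-\hat p_i+\hat p_j$, so that the prediction becomes zero. For the analysis, fix any optimal pair $(x^*,p^*)$. The set of *outliers* is
$$S=\{i:|p^*_i|>\eta\},\qquad \kappa=|S|.$$

Let $\Gamma$ be the largest size of a connected node set $Q$ with
$$|Q|\le\gamma B\,|Q\cap S|,$$
where $\gamma$ is an absolute constant fixed in Lemma 6. We always have $\Gamma\le\gamma B\kappa$, and $\Gamma$ is much smaller when the outliers are scattered.

Put $R=2\eta$. Under the current prices, node $i$ is *high* if $p_i>R$, *low* if $p_i<-R$, and *near* otherwise. Let $\lambda$ be the power of two in $[8n,16n)$.

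The instance at *scale* $\sigma$ has capacities $\lfloor\sigma c\rfloor$ and supplies $\lfloor\sigma s\rfloor$. At every scale, $(\lfloor\sigma x^*\rfloor,p^*)$ is a CS pair. Each node has at most $2n-2$ incident edges, so the surplus $g^*$ of this pair satisfies
$$|g^*_i|\le 2n\le\lambda/4.\tag{1}$$

Between phases, the algorithm holds an integral CS pair at the current scale with
$$|g_i|\le5\lambda,\qquad i\text{ high}\Rightarrow g_i\ge2\lambda,\qquad i\text{ low}\Rightarrow g_i\le-2\lambda.\tag{2}$$

> **Algorithm 1: Warm start with outliers.**
>
> 1. Let $\sigma$ be the largest integer power of $B$ with $\sigma U<1$. Set $x=0$ and $p=0$.
> 2. While $\sigma\le5n\lambda$, perform a phase:
>    - **Scale.** Multiply $\sigma$ and $x$ by $B$. Raise each edge of positive reduced cost to its new capacity.
>    - **Align** the pair with one solver call (Section 3.1).
>    - **Spread** the large surpluses by local searches (Section 3.2).
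> 3. Apply Lemma 2 to the original instance with $f=\lfloor x/\sigma\rfloor$, $q=p$, $K=2$ and $\rho=0$. Return the result.

### 3.1 Aligning surpluses with prices

Scaling preserves CS, and each new surplus differs from $Bg_i$ by at most $2nB\le B\lambda/4$. Since $B\ge2$, after scaling we have
$$|g_i|\le6B\lambda,\qquad i\text{ high}\Rightarrow g_i\ge3\lambda,\qquad i\text{ low}\Rightarrow g_i\le-3\lambda.\tag{3}$$

Form a network $N$ by adding to the scaled instance a root $r$, whose supply makes the total zero. Put $R_i=\max\{R+1,|p_i|\}$. Join each node $i$ to $r$, in both directions, by

- an edge of cost $0$ and capacity $3\lambda$, and
- an edge of cost $R_i$ and capacity $(6B-3)\lambda$.

The Align step computes an integral optimal pair of $N$ with root price zero, and replaces $(x,p)$ by its restriction to $G$. The new surplus of $i$ is the net flow from $i$ to $r$. Complementary slackness on the root edges gives
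$$\begin{gathered}|g_i|\le6B\lambda,\qquad i\text{ near}\Rightarrow|g_i|\le3\lambda,\\ p_i>0\Rightarrow g_i\ge3\lambda,\qquad p_i<0\Rightarrow g_i\le-3\lambda.\end{gathered}\tag{4}$$

**Lemma 3.** *The Align step takes $O(m)+T(\eta)$ time.*

*Proof.* Let $(x,p)$ be the pair before the step. We check the two hypotheses of Lemma 2.

*Flows.* By (3), $x$ extends to a feasible integer flow $f$ of $N$. Decompose the difference between an optimal flow and $f$ into cycles of residual arcs of $f$. Cycles that avoid $r$ have nonnegative cost, because $(x,p)$ is a CS pair. Dropping them therefore preserves optimality. The other cycles carry at most the total capacity of the root edges, which is $12nB\lambda$. So $K=12nB\lambda+1=O(n^3)$ suffices.

*Prices.* Put $\delta=2R+1$. For the analysis only, add uncapacitated edges $(i,r)$ of cost $p_i+\delta+1$ and $(r,i)$ of cost $-p_i+\delta+1$. These edges form no negative cycle. The enlarged network thus has an optimal pair, and its dual $q$, normalized by $q_r=0$, satisfies $|q_i-p_i|\le\delta+1$. Let $g'$ be the surplus of its restriction to $G$, and let
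$$X=\{i\in V:q_i>p_i+\delta\}.$$

We claim that each $i\in X$ sends a net amount of at least $g_i$ to $r$ on the edges of $N$.

- If $i$ is near or high under $p$, then $q_i>R_i$. The amount is $6B\lambda\ge g_i$.
- If $i$ is low under $p$, then $q_i>-R_i$. The amount is at least $-3\lambda\ge g_i$.

For $i\in X$, the added edge $(r,i)$ has negative reduced cost and is empty. Hence $g'_i-g_i$ is at least the flow on the added edge $(i,r)$. Lemma 1, applied with the pair $(x,p+\delta)$, gives $g'(X)\le g(X)$. So the added edges from $X$ to $r$ are empty. Those from $V\setminus X$ to $r$ have negative reduced cost and are empty too.

The symmetric argument shows that all added edges leaving $r$ are empty. Thus $q$ is optimal for $N$, and we may take $\rho=\delta+1=4\eta+2$. ∎

Next we show that, after alignment, the outliers account for all inaccurate prices in a local way. Using the aligned prices, define
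$$Y^+=\{i:p_i>p^*_i+\eta\},\qquad Y^-=\{i:p_i<p^*_i-\eta\},\qquad Y=S\cup Y^+\cup Y^-.$$
Since $R=2\eta$, every high or low node lies in $Y$.

**Lemma 4.** *Let $Q$ be a node set such that each connected component of $Y^+$, and each of $Y^-$, is contained in $Q$ or disjoint from it. Put $k=|Q\cap S|$. Then*
$$|Q\cap Y|\le6Bk,\qquad \sum_{i\in Q\cap Y}|g_i|\le20B\lambda k.$$

*Proof.* Let $X$ be a component of $Y^+$. Apply Lemma 1 with the pair $(\lfloor\sigma x^*\rfloor,p^*+\eta)$. By (1), we get $g(X)\le\lambda|X|/4$.

Every $i\in X\setminus S$ has $p_i>0$, so $g_i\ge3\lambda$ by (4). Every outlier has $g_i\ge-6B\lambda$. Therefore
$$\tfrac{11}{12}\,g(X\setminus S)\le\sum_{i\in X\setminus S}(g_i-\lambda/4)\le(6B+\tfrac14)\lambda\,|X\cap S|.$$
It follows that $g(X\setminus S)\le7B\lambda|X\cap S|$ and $|X\setminus S|\le\frac73B|X\cap S|$. The same bounds hold for the components of $Y^-$, with $-g$ in place of $g$.

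Sum over the components in $Q$. Then add the $k$ outliers, each of which has $|g_i|\le6B\lambda$. ∎

### 3.2 Spreading large surpluses locally

The Spread step turns (4) into (2). It moves surplus in portions of size
$$\theta=\lambda/(4\Delta),$$
where $\Delta$ is a power of two, initially 1.

At the start of the step, all high and low nodes are *marked*. Any other node is marked, for the rest of the step, as soon as $|g_i|\ge4\lambda$. If a marked node ever has more than $\Delta$ marked neighbors, we double $\Delta$ and restart the step from the aligned pair. Hence $\Delta<2n$, and $\theta$ is an integer.

Call node $i$

- a *source* if $g_i\ge4\lambda+\theta$;
- a *sink* if $g_i<-3\lambda$, or if $i$ is not low and $g_i<4\lambda$.

> **Algorithm 2: One spreading pass.** While there is a source $u$, perform the following search.
>
> 1. Start a tree with node set $X=\{u\}$.
> 2. While $X$ contains no sink, raise all prices in $X$ by the least amount that makes a node of $X$ a sink or makes a residual arc $(i,j)$ leaving $X$ tight. This amount may be zero. If $X$ still contains no sink, treat the arc as follows.
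>    - If its residual capacity is at least $\theta$, add the arc and $j$ to the tree.
>    - Otherwise, if $j$ is unmarked, saturate the arc.
>    - Otherwise, *trim* the arc: move the corresponding bound of its edge to the current flow value.
> 3. If $u$ is still a source, send $\theta$ units along the tree from $u$ to a sink in $X$.

The Spread step runs one pass on the network and then one on its mirror image. The mirror image has all edges reversed and all supplies, prices and surpluses negated. Marks and trimmed bounds carry over to the second pass. Finally, the step restores the trimmed bounds and moves each edge of nonzero reduced cost to the bound that CS prescribes.

Arcs of small residual capacity are treated in two different ways because of nodes of large degree. Such a node may have many small arcs, but only those leading to marked nodes are ever trimmed.

**Lemma 5.** *The Spread step is well defined. When it finishes, $(x,p)$ is an integral CS pair satisfying (2).*

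*Proof.* Each operation preserves integrality, and preserves CS with respect to the current bounds. Call a saturation or an augmentation a *transfer*. A transfer moves at most $\theta$ units, and its sender is not a sink.

Prices change only at non-sinks. By induction, every unmarked node keeps its initial near price and is a sink. Thus every non-sink is marked, and the receiver of every transfer is a sink.

*Trimming.* A trimmed edge has two marked ends, so its flow changes afterwards only by multiples of $\theta$. Each bound is therefore trimmed at most once, and by less than $\theta$. Each node is incident to at most $2\Delta$ trimmed edges.

*The price increase is finite.* We show below that a low node has negative surplus, so it becomes a sink when its price reaches $-R$. An unbounded increase would thus require that $X$ contain no sink and no low node, and that no residual arc leave $X$.

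In that case $g(X)\ge4\lambda|X|$. On the other hand, all edges leaving $X$ are at their current upper bounds, and all edges entering $X$ are at their current lower bounds. Comparing with $\lfloor\sigma x^*\rfloor$ gives
$$g(X)\le g^*(X)+2\Delta\theta|X|\le\tfrac34\lambda|X|,$$
a contradiction.

*Surpluses.* We claim that a pass preserves the conditions
$$i\text{ high}\Rightarrow g_i>3\lambda-\theta,\qquad i\text{ low}\Rightarrow g_i<-3\lambda+\theta.\tag{5}$$
They hold initially by (4), and mirroring does not change them.

Prices only rise, so no node becomes low. A low node receives only when $g_i<-3\lambda$. A node becomes high only when $g_i\ge4\lambda$, and a high node sends only when $g_i\ge4\lambda$. This proves the claim.

A receiver has $g_i<4\lambda$, so no new source is ever created. Each search either takes $\theta$ units from its source or ends with that node no longer a source. The pass therefore terminates, with $g_i<4\lambda+\theta$ everywhere.

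A sender has $g_i\ge-3\lambda$. So no surplus falls below the smaller of its value at the start of the pass and $-3\lambda-\theta$. In particular, the mirrored pass does not undo the upper bound obtained in the first pass. After both passes, $|g_i|<4\lambda+\theta$.

Restoring the bounds changes each surplus by at most $2\Delta\theta=\lambda/2$. Together with (5) and $\theta\le\lambda/4$, this gives (2). ∎

**Lemma 6.** *For a sufficiently large absolute constant $\gamma$, the Spread step takes time*
$$O\big(m\log^2n+B\kappa\,\Gamma\min\{D,\Gamma\}^2\log n\big).$$

*Proof.* Consider one attempt, with a fixed value of $\Delta$. Let $Z$ be the set of marked nodes when the attempt finishes or is abandoned. Let $Q$ be a connected component of $Y\cup Z$, and put $k=|Q\cap S|$. We first bound $|Q|$ and the number of searches that start in $Q$.

*One pass.* Fix either pass, viewed in its own orientation. Call a node *old* if it is marked when the pass begins. Using the surpluses at that moment, define
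$$M=\sum_{i\in Q\text{ old}}(|g_i|+4\lambda).$$
Every other node begins the pass near and with $g_i\le3\lambda$. For the first pass this follows from (4). For the mirrored pass it follows from (4) and the fact that unmarked nodes only received flow during the first pass.

Put $\beta_i=-4\lambda$ for old nodes and $\beta_i=3\lambda$ for the others. Consider the potential
$$\Phi=\sum_{i\in Q}\max\{g_i-\beta_i,0\}.$$
Initially $\Phi\le M$.

Every sender has $g_i-\beta_i\ge\lambda$. Indeed, an old sender has $g_i\ge-3\lambda$, and any other sender is not low and so has $g_i\ge4\lambda$. Moreover, if the receiver of a transfer lies in $Q$, then so does the sender, since all earlier nodes on the path are marked. Hence no transfer increases $\Phi$.

A node marked during the pass keeps $g_i\ge4\lambda-\theta$ for the rest of the pass. It then contributes at least $3\lambda/4$ to $\Phi$. So at most $4M/(3\lambda)$ nodes of $Q$ are marked during the pass.

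Every source is old, and a source $u$ starts at most $g_u/\theta+1$ searches. So at most $M/\theta$ searches start in $Q$.

*Both passes.* In the first pass, all old nodes lie in $Y$. Lemma 4 applies to $Q$ and gives $M=O(B\lambda k)$. This pass therefore marks $O(Bk)$ further nodes of $Q$. It leaves each $|g_i|$ at most the larger of its starting value and $5\lambda$. Thus $M=O(B\lambda k)$ for the second pass as well.

Adding the nodes of $Q\cap Y$, we get $|Q|\le\gamma Bk$ for an absolute constant $\gamma$. Since $Q$ is connected, $|Q|\le\Gamma$.

Two consequences follow. First, a marked node has at most $\min\{D,\Gamma\}$ marked neighbors, so the doubling stops with $\Delta\le\max\{1,2\min\{D,\Gamma\}\}$. Second, summing over the components $Q$, an attempt makes $O(B\lambda\kappa/\theta)=O(B\kappa\Delta)$ searches.

*Cost of a search.* Implement the search as Dijkstra's algorithm with a binary heap and a common price offset for $X$. The search ends as soon as an unmarked node enters the tree, so it scans at most $\Gamma$ nodes. Each scanned node has at most $2\Delta$ residual arcs to marked nodes.

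Arcs to unmarked nodes are handled separately. At the start of a pass, sort these arcs at each node by the price at which they become tight. The order stays valid because unmarked prices do not change. No new arc of this kind appears, because unmarked nodes neither send nor relay flow.

Only the first arc of each scanned node's list needs to be in the heap. An arc is discarded from its list for the rest of the pass once it is saturated or its head is marked. When a node is marked, we visit its edges once to update the lists of marked neighbors and the heap. Sorting, discarding and marking take $O(m\log n)$ time per pass. The remaining work is $O(\Gamma\Delta\log n)$ per search.

An attempt thus takes $O((m+B\kappa\Gamma\Delta^2)\log n)$ time. Summing over the $O(\log n)$ geometrically increasing values of $\Delta$ proves the lemma. ∎

### 3.3 The running time

**Theorem 1.** *Algorithm 1 returns an optimal flow and an optimal dual. For every optimal dual $p^*$, with $\kappa$ and $\Gamma$ defined from it as above, the running time is*
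$$O\Big(\frac{\log(nU)}{\log B}\cdot\Big(T(\eta)+m\log^2n+B\kappa\,\Gamma\min\{D,\Gamma\}^2\log n\Big)\Big).$$

*Proof.* At the first scale, all capacities are zero and all supplies lie in $\{-1,0\}$. So the initial pair is a CS pair satisfying (2). By (3), (4) and Lemma 5, each phase preserves (2). There are $O(\log(nU)/\log B)$ phases, and Lemmas 3 and 6 bound the cost of each.

It remains to justify the last step. At that point $\sigma$ is an integer, so $(x/\sigma,p)$ is a CS pair of the original instance. By (2), its total absolute surplus is at most $5n\lambda/\sigma<1$.

Fix the edges of nonzero reduced cost at their prescribed bounds, and consider the feasibility problem on the other edges. It has integer data. The vector $x/\sigma$ shows that each of its cut conditions is violated by less than 1, and hence not at all. So some feasible flow $x'$ forms a CS pair with $p$, and both are optimal.

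Drop the cycles from a path and cycle decomposition of $x'-x/\sigma$. This gives an optimal flow that differs from $x/\sigma$ by less than 1 on every edge. Lemma 2 therefore applies with $K=2$ and $\rho=0$. ∎

**Remark 1.** With either solver of Fact 1, the tolerance need not be known. For $\tau=1,2,4,\dots$, run the algorithm with the largest power of two $\eta\le2(nC+\|\hat p\|_\infty+1)$ that satisfies $T(\eta)\le\tau$, if there is one. Abandon the run when a Spread step exceeds $\tau$ operations.

Increasing $\eta$ can only decrease $\kappa$ and $\Gamma$, and at the largest allowed value some optimal dual has no outliers. The costs of the runs grow geometrically. The total time is therefore within a constant factor of the bound of Theorem 1 for the best $\eta$. Running a prediction-free algorithm alongside also preserves its worst-case bound.

**Remark 2.** The solver may see far fewer than $m$ edges. Under (2), every non-outlier in $X=\{i:p_i>p_i^*+3\eta\}$ is high. Lemma 1 and (1) then give $|X|\le4\kappa$, and the same bound holds on the negative side.

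Lemma 2 keeps only edges whose current reduced cost has magnitude at most $8\eta+6$. Let $m_\eta$ count the edges whose reduced cost under $p^*$ has magnitude at most $14\eta+6$. Then each call involves only $m_\eta+O(n+\kappa D)$ edges.

For example, suppose that $\eta$ is given, $U=n^{O(1)}$ and $\kappa\le m^{1/5}$. Taking $B=\Theta(m^{1/20})$ gives expected time
$$O(m\log^2n)+\tilde O\big((m_\eta+n+\kappa D)\log\eta\big).$$
The solver's large logarithmic factors then apply only to the second term, even when $C$ is polynomial.

### 3.4 A reduction that does not depend on the capacities

When $U$ is very large, we can instead pay for each outlier with two solver calls.

**Theorem 2.** *Given $\eta$, an optimal flow can be computed with at most $2\kappa+1$ solver calls and $O((\kappa+1)m+\kappa^3D^2\log^2n)$ further operations. The instances in these calls are small, except that their capacities and supplies are bounded by $n^{O(1)}U$.*

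*Proof.* Maintain charges $z_i\in[0,1]$, initially zero, and let $W=\{i:z_i=1\}$. Form $N_W$ by joining each node outside $W$ to a root, in both directions, with edges of cost $\eta+1$ and capacity $2nU+1$. Every surplus has magnitude at most $2nU$, so no optimal flow saturates these edges.

In each round we solve $N_W$, with root price zero, and restrict the solution to a CS pair $(x,p)$ on $G$. If $g=0$, we stop with an optimal flow. Otherwise we add $t|g_i|$ to each $z_i$, where $t$ is as large as possible subject to $z\le1$. Since $g$ vanishes on $W$, the set $W$ grows.

*Number of rounds.* A node of positive surplus has price $\eta+1$, and a node of negative surplus has price $-\eta-1$. So the set $X=\{i:p_i>p_i^*\}$ contains every non-outlier of positive surplus and no non-outlier of negative surplus.

Lemma 1 gives $g(X)\le0$. The total positive surplus outside $S$ is therefore at most the total deficit in $S$. Adding the symmetric inequality yields
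$$\sum_{i\notin S}|g_i|\le\sum_{i\in S}|g_i|.$$
At least half of all charge thus goes to outliers. Hence $|W|\le\sum_i z_i\le2\kappa$, and there are at most $2\kappa+1$ rounds.

*Cost of a round.* If $W=V$, solve the instance directly by Orlin's algorithm. Otherwise, contract $V\setminus W$ in $G$ to one node and delete the loops. The result is feasible and has $O(\kappa D)$ edges, so Orlin's algorithm solves it in $O(\kappa^2D^2\log^2n)$ time. Normalize the price of the contracted node to zero. The solution extends to a CS pair on $G$ with zero surplus on $W$, whose integer prices $q$ vanish outside $W$.

We claim that $N_W$ has an optimal dual within $\eta+2$ of $q$. As in Lemma 3, add uncapacitated root edges that enforce $|p_i-q_i|\le\eta+2$ on $W$, and take an optimal pair. The set $\{i:p_i>q_i+\eta+1\}$ lies in $W$. Its surplus equals the total flow on the added edges into the root, and this is at most zero by Lemma 1. By symmetry, all added edges are empty, which proves the claim.

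One application of Lemma 2, with $K=2nU+2$, now solves $N_W$. ∎

The bound of Fact 1(b) holds for any capacities. With that solver, Theorem 2 gives time $O((\kappa+1)n^3\log\eta+\kappa^3n^2\log^2n)$, independently of both $U$ and $C$.

## 4 Applications

### 4.1 Outliers at adversarial locations

We first make no assumption about where the predictor fails.

**Corollary 1.**

*(a) If $\kappa=O(\max\{m^{1/4},\sqrt m/D\})$, then minimum-cost flow can be solved in $\tilde O(m\log U\log\eta_\kappa)$ expected time.*

*(b) Fix $0<\epsilon<3/4$. If $U=n^{O(1)}$ and $\kappa\le n^{3/4-\epsilon}$, then it can be solved deterministically in $O(n^3\log\eta_\kappa)$ time, with $\varepsilon$-relaxation as the base solver.*

*Neither algorithm needs to know $\eta_\kappa$ or the locations of the outliers.*

*Proof.* Apply Theorem 1 and Remark 1 with $\eta=\lceil\eta_\kappa\rceil$. Since $\Gamma\le\gamma B\kappa$, the last term in Theorem 1 is
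$$O\big(\min\{B^4\kappa^4,\ B^2\kappa^2D^2\}\log n\big).$$

For (a), take $B=2$. This term is then $O(m\log n)$, and Fact 1(a) gives the bound.

For (b), take $B=\lceil n^{\epsilon/2}\rceil$. The term is then $O(n^3)$ and there are $O(1)$ phases, so Fact 1(b) gives the bound. ∎

For 0/1 flows, part (a) gives $\tilde O(m\log\eta_\kappa)$ in place of the $O(mn\log\eta_0)$ of Chen, Yao and Yin. Part (b) keeps their general running time and weakens the demand on the prediction.

### 4.2 Outliers at random locations

Road networks have bounded degree, and a predictor may fail at scattered intersections. Such failures form only small clusters, so far more of them can be tolerated.

**Corollary 2.** *For every constant $D$ there is a constant $\xi>0$ with the following property. Fix a graph of maximum degree $D$, and put each node into a set $F$ independently with probability at most $\xi$. Suppose that $\hat p$ is within $\eta$ of an optimal dual at every node outside $F$. Then minimum-cost flow can be solved in $\tilde O(m\log U\log\eta)$ expected time. The entries of $\hat p$ on $F$ may be chosen adversarially after $F$ is drawn.*

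*Proof.* Take $B=2$ and $\xi=(4eD)^{-2\gamma}$. We have $S\subseteq F$.

There are at most $n(eD)^t$ connected sets of $t$ nodes. A given one contains at least $t/(2\gamma)$ nodes of $F$ with probability at most
$$2^t\xi^{t/(2\gamma)}=(2eD)^{-t}.$$
A union bound gives
$$\Pr[\Gamma\ge t]\le\sum_{j\ge t}n2^{-j}=2n\,2^{-t},$$
so $\mathbb E[\Gamma]=O(\log n)$. Since $\kappa\le n$, the last term in Theorem 1 has expectation $O(n\log^2n)$. Fact 1(a) completes the proof. ∎

In particular, suppose that the prediction errors are independent draws from a common distribution. The running time then depends only on the $(1-\xi)$-quantile of their magnitude, however heavy the tail is. We have not optimized $\gamma$, and the resulting $\xi$ is very small.

## 5 Conclusion

A dual prediction for minimum-cost flow does not have to be accurate everywhere. The dependence on its largest error can be replaced by a dependence on a trimmed error while keeping a near-linear running time. Polynomially many adversarial entries can be discarded, and in networks of bounded degree so can a constant fraction of randomly placed ones.

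It remains open whether the tolerance $\sqrt m$ extends to networks of unbounded degree, and whether the number of solver calls can be made polylogarithmic in $n$ regardless of $U$. It would also be useful to test the spreading step inside a practical implementation of $\varepsilon$-relaxation.
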